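\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[The Price of Dependence in Change-Point Detection]
{The Price of Dependence in Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much power a change-point test must give up in order to keep its level, at the given sample size, for all $1$-approximating functionals of absolutely regular processes with given bounds on the mixing coefficients $\beta(k)$ and the approximation constants $a_k$. Power is measured under Gaussian noise and averaged over two-sided local shifts on a fixed finite grid of change-points. The smallest loss among all tests tends to zero if and only if the bounds force $\beta(k)\to0$ and $\sqrt k\,a_k\to0$. For bounds of order $k^{-\gamma}$ and $k^{-\nu}$, with $\gamma>0$ and $\nu\geq1$, it equals $n^{-g/(1+g)+o(1)}$, where $g=\min\{\gamma,\nu-1/2\}$. This rate is attained by a randomized test that adds blockwise two-sample U-statistics along a binary tree and clips them at every scale. For absolutely regular data, our bound on its size holds for every measurable anti-symmetric kernel, including the Wilcoxon kernel, without moment or smoothness conditions. Finally, no test that is efficient for all short memory Gaussian processes is asymptotically valid for every absolutely regular process.
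\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A test for a level shift in a time series has to separate the shift from the slow fluctuations that serial dependence produces on its own. Dehling, Fried, Garcia and Wendler (2015) proposed robust tests based on two-sample U-statistics, in particular on the Wilcoxon statistic. Extending work of Cs\"org\H{o} and Horv\'ath (1988), they proved a functional central limit theorem for $1$-approximating functionals of absolutely regular processes. For mixing coefficients of order $k^{-\gamma}$ and approximation constants of order $k^{-\nu}$, their condition requires $\gamma>3$ and $\nu>6$. The long run variance is estimated from blocks, and their simulations show a conflict: short blocks make the test oversized, while long blocks cost power.

This raises two questions about the testing problem itself. How much dependence can a change-point test tolerate? And how much power does the protection cost, if any test may be used? We study these questions for the class of processes just described. The level must hold over the whole class at the given sample size $n$. Power is compared with that of the best test which knows the law of the noise. For this comparison we take Gaussian noise, and we average over two-sided shifts of order $n^{-1/2}$ located on an arbitrary fixed grid.

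The two kinds of coefficients turn out to play different roles. The loss of power can be made to vanish under any given mixing rate, however slow, but only if the approximation constants are $o(k^{-1/2})$. For polynomial rates with $\gamma>0$ and $\nu\geq1$, the smallest possible loss is
\begin{equation}\label{eq:rate}
 n^{-g/(1+g)+o(1)},\qquad g=\min\{\gamma,\nu-\tfrac12\}.
\end{equation}
Nothing special happens at $\gamma=1$, although below this value bounded observations may have an infinite long run variance. For $1/2<\nu<1$ we obtain polynomial upper and lower bounds, which need not match. Some mixing rate is indispensable: a test that is efficient for all short memory Gaussian processes rejects with probability tending to one, along a subsequence, for some absolutely regular process without a change.

The conditions in limit theorems for U-statistic processes have been varied and weakened by many authors; see e.g.\ Dehling, Giraudo and Sharipov (2020), Giraudo (2026), and Dehling, Vogel and Wendler (2026). The exponent $1/2$ is familiar from sufficient conditions for the invariance principle under $L_2$ near epoch dependence (de Jong and Davidson, 2000). Variance estimation can be avoided by self-normalization (Shao and Zhang, 2010) or by randomizing blocks (Kirch, 2007; Canay, Romano and Shaikh, 2017). These are first order results about particular procedures.

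The closest earlier work concerns tests for a mean or a regression coefficient. Jansson (2004), Sun, Phillips and Jin (2008) and Lazarus, Lewis and Stock (2021) derived higher order expansions for Gaussian data. The last two papers balance size against power within families of studentized tests, and an exponent of the form $q/(1+q)$ appears there, with $q$ the order of the lag window. Dou (2024) found optimal tests in the Gaussian location model under restrictions on the spectrum. For non-Gaussian data, the expansions of G\"otze and Hipp (1983) and G\"otze and K\"unsch (1996) need exponential mixing, moments and a Cram\'er condition. The preprint \cite{BE} gives Berry--Esseen bounds for studentized sums and U-statistics, and a lower bound for studentization which, like ours, rests on a Gaussian perturbation of white noise. Limits to long run variance estimation were established by P\"otscher (2002) and M\"uller (2007), and Ryabko (2010) showed that homogeneity cannot be tested consistently for all Bernoulli processes. To our knowledge, matching bounds over all tests have not been obtained for a null hypothesis described only by mixing and approximation coefficients.

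The main difficulty is the upper bound, since such a null hypothesis guarantees neither moments, nor a density, nor a central limit theorem. We compute two-sample U-statistics between corresponding blocks of different segments of the sample. These statistics are centered by symmetry, and remain so after clipping. We add them along a binary tree and clip again at every node, which bounds the effect of the dependence across each cut. The size of the resulting test can then be controlled to second order. Repeated robust aggregation also appears in the remedian of Rousseeuw and Bassett (1990). Our variance estimator is of the flat-top type of Politis and Romano (1995), and our moment recursion adapts a classical argument; see Ibragimov and Linnik (1971, Chapter~18).

\section{Definitions and Main Results}

For a stationary process $(Z_i)_{i\in\Z}$ with values in a Polish space, let $\beta(k)$ be the total variation distance between the joint law of $(Z_i)_{i\leq0}$ and $(Z_i)_{i\geq k}$ and the product of their laws. Absolute regularity means that $\beta(k)\to0$.

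\begin{definition}
Let $a=(a_k)_{k\geq1}$ and $b=(b_k)_{k\geq1}$ be nonincreasing and nonnegative. The class $\cF(a,b)$ consists of all real processes $X_i=\Psi((Z_{i+j})_{j\in\Z})$, with $\Psi$ measurable and $(Z_i)$ stationary, such that for all $k\geq1$
\[
 \beta(k)\leq b_k\qquad\text{and}\qquad E|X_0-X_0^{(k)}|\leq a_k
\]
for some measurable function $X_0^{(k)}$ of $Z_{-k},\ldots,Z_k$. A test $\phi:\R^n\to[0,1]$ has level $\alpha$ on $\cF(a,b)$ if $E\phi(X_1,\ldots,X_n)\leq\alpha$ for every process in this class.
\end{definition}

These are the $1$-approximating functionals of Borovkova, Burton and Dehling (2001), except that $X_0^{(k)}$ need not be a conditional expectation. Thus $X_0$ need not be integrable.

We now describe the alternatives. Fix $\alpha\in(0,1)$ and an integer $J\geq2$. Throughout, $n$ is a multiple of $J$, and the sample is divided into $J$ consecutive segments of length $n/J$. Let $\cG$ be the set of strictly positive spectral densities $f(\omega)=\sum_k\hat f(k)e^{ik\omega}$ whose covariances $\hat f(k)$ decay exponentially. It contains white noise, $f=1$, and all causal invertible ARMA models. For a centered Gaussian process $(\xi_i)$ with spectral density $f\in\cG$, we put $\sigma^2=f(0)$ and consider
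\begin{equation}\label{eq:model}
 X_i=\mu+\frac{\delta\sigma}{\sqrt n}\big(1_{\{i>n\tau\}}-(1-\tau)\big)+\xi_i,
 \qquad \tau\in\Big\{\frac1J,\ldots,\frac{J-1}{J}\Big\}.
\end{equation}
We write $E_f$ for the expectation when $\mu=\delta=0$. Following Andrews and Ploberger (1994), we compare tests by their average power. Fix probability weights $w(\tau,\delta)$ on finitely many pairs with $\delta\neq0$, such that $w(\tau,\delta)=w(\tau,-\delta)$ and every $\tau$ in the grid has positive weight. Put
\[
 \pi_n(\phi,f)=\inf_{\mu\in\R}\sum_{\tau,\delta}w(\tau,\delta)\,E_{f,\mu,\tau,\delta}\,\phi .
\]

Let $\HH=\{x\in\R^J:\sum_rx_r=0\}$ and $d=J-1$, and let $W$ be a standard normal vector in $\HH$. The vectors
\[
 e_\tau=J^{-1/2}\big(1_{\{r>J\tau\}}-(1-\tau)\big)_{1\leq r\leq J}
\]
form a basis of $\HH$. Hence the function
\[
 L(x)=\sum_{\tau,\delta}w(\tau,\delta)\exp\big(\delta\langle e_\tau,x\rangle-\tfrac12\delta^2|e_\tau|^2\big),\qquad x\in\HH,
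\]
is even and strictly convex, and tends to infinity with $|x|$. Choose $c^*$ such that $\cA^*=\{L\leq c^*\}$ satisfies $P(W\notin\cA^*)=\alpha$, and put
\[
 \pi^*=\sum_{\tau,\delta}w(\tau,\delta)\,P(W+\delta e_\tau\notin\cA^*).
\]
By the Neyman--Pearson lemma, $\pi^*$ is the largest average power at level $\alpha$ when the noise is known to be standard Gaussian white noise. The price of dependence is
\[
 R_n(a,b)=\pi^*-\sup\big\{\pi_n(\phi,1):\ \phi\text{ has level $\alpha$ on }\cF(a,b)\big\}\geq0 .
\]
Our main result describes this quantity.

\begin{theorem}\label{th:price}
(i) We have $R_n(a,b)\to0$ if and only if $b_k\to0$ and $\sqrt k\,a_k\to0$.
\\[1mm]
(ii) Let $b_k=C_1k^{-\gamma}$ and $a_k=C_2k^{-\nu}$, where $C_1,C_2,\gamma>0$ and $1/2<\nu\leq\infty$; here $\nu=\infty$ stands for $a\equiv0$. Put
\[
 g=\min\{\gamma,\nu-\tfrac12\},\qquad \kappa=\frac{g}{1+g},\qquad
 \kappa'=\min\Big\{\kappa,\frac{2\nu-1}{3}\Big\}.
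\]
There is $c>0$ such that, for every $\epsilon>0$ and all large $n$,
\[
 \frac{c\,n^{-\kappa}}{\log^2n}\leq R_n(a,b)\leq n^{-\kappa'+\epsilon}.
\]
If $\nu\geq1$, then $\kappa'=\kappa$, and thus $R_n(a,b)=n^{-\kappa+o(1)}$.
\\[1mm]
(iii) The upper bounds can be attained simultaneously for all $f\in\cG$. That is, there are tests $\phi_n$ of level $\alpha$ on $\cF(a,b)$ such that, for every $f\in\cG$, the difference $\pi^*-\pi_n(\phi_n,f)$ tends to zero under the conditions in (i), respectively is at most $n^{-\kappa'+\epsilon}$ for large $n$ in (ii). On the other hand, for each $f\in\cG$, all tests with $E_f\phi_n\leq\alpha$ satisfy $\pi_n(\phi_n,f)\leq\pi^*+O(1/n)$.
\end{theorem}

Thus any prescribed mixing rate is compatible with full efficiency. One might hope to dispense with the rate by requiring the level only in the limit, separately for each process. The next theorem rules this out.

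\begin{theorem}\label{th:norate}
Let $(\phi_n)$ be tests such that, for every $f\in\cG$,
\[
 \limsup_{n\to\infty}E_f\phi_n\leq\alpha\qquad\text{and}\qquad\liminf_{n\to\infty}\pi_n(\phi_n,f)\geq\pi^*.
\]
Then there is a stationary, absolutely regular Gaussian process for which $\limsup_nE\phi_n=1$.
\end{theorem}

If the approximation constants decay more slowly than $k^{-1/2}$ and the change may occur anywhere, the loss is complete.

\begin{proposition}\label{prop:wave}
Let $(\xi_i)$ be i.i.d., let $D\in\N$, and let $0<\Delta\leq a_{Dn}$. Choose $k\in\{1,\ldots,n\}$ and a sign uniformly at random, and let $X_i=\xi_i\pm\Delta(1_{\{i>k\}}-\frac12)$. Then every test of level $\alpha$ on $\cF(a,b)$ rejects with probability at most $\alpha+1/D$.
\end{proposition}

In particular, for $a_k=C_2k^{-\nu}$ with $\nu<1/2$, shifts of order $n^{-1/2}$ at a uniformly distributed location cannot be detected with asymptotic power above $\alpha$.

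\section{Application to Tests Based on Two-Sample U-Statistics}

In this section, we construct the tests that attain the upper bounds. Let $h:\R^2\to\R$ be a measurable kernel with $h(x,y)=-h(y,x)$. Let $\cA\subset\HH$ be compact and convex, with $\cA=-\cA$ and $P(W\notin\cA)=\alpha$. One choice is $\cA^*$. Another is a set of the form $\{x:\max_r|x_1+\ldots+x_r|\leq c\}$, which corresponds to the usual maximum statistic on the grid.

Choose a block length $m\geq3$ and a small constant $\eta>0$, and put
\[
 K=\Big[\frac{n}{Jm}\Big],\quad M=\lceil\log^2K\rceil,\quad N=\Big[\frac KM\Big]-1,\quad
 \lambda=K^{\eta^2},\quad s=K^{\eta-1/2}.
\]
We assume that $K$ is large. In each segment we mark $M$ consecutive groups of $N$ blocks of length $m$, leaving one unused block after each group. Note that $K-2M\leq MN\leq K$. Let $I_{l,j,r}$ be the $j$th block of the $l$th group of segment $r$. We define $U_{l,j}\in\HH$ by its coordinates
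\[
 U_{l,j,r}=\frac{1}{Jm^{3/2}}\sum_{r'\neq r}\ \sum_{i\in I_{l,j,r'}}\ \sum_{i'\in I_{l,j,r}}h(X_i,X_{i'}),\qquad1\leq r\leq J .
\]
Let $[x]_c=x\min\{1,c/|x|\}$ be the projection of $x\in\HH$ onto the ball of radius $c$. We put $Y_{l,j}=[U_{l,j}]_\lambda$, and we define clipped sums recursively by $A_1(y_1)=y_1$ and
\begin{equation}\label{eq:tree}
 A_k(y_1,\ldots,y_k)=\big[A_{k'}(y_1,\ldots,y_{k'})+A_{k''}(y_{k'+1},\ldots,y_k)\big]_{\lambda^2\sqrt k},
\end{equation}
where $k'=\lceil k/2\rceil$ and $k''=k-k'$. The map $A_k$ is $1$-Lipschitz in each argument. The test statistic and the variance estimator are
\begin{align*}
 S&=\frac1{\sqrt{MN}}\sum_{l=1}^MA_N(Y_{l,1},\ldots,Y_{l,N}),\\
 V&=\frac1{dM(N-1)}\sum_{l=1}^M\sum_{j=1}^{N-1}\big(|Y_{l,j}|^2+2\langle Y_{l,j},Y_{l,j+1}\rangle\big).
\end{align*}
Finally, let $\tilde S=S+sW$ and $\tilde V=V+sW'$, where $W\in\HH$ and $W'\in\R$ are standard normal and independent of each other and of the data. We reject the hypothesis of no change if
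\begin{equation}\label{eq:test}
 \tilde V\geq\frac1{\log K}\qquad\text{and}\qquad\tilde V^{-1/2}\tilde S\notin\cA .
\end{equation}

\begin{theorem}\label{th:level}
There is $\eta_0>0$, depending only on $J$, such that the following holds for $0<\eta<\eta_0$. Let $(X_i)$ belong to $\cF(a,b)$, and suppose that
\begin{equation}\label{eq:theta}
 \theta_m:=b_{[m/3]}+\sup_{k\geq[m/3]}\sqrt k\,a_k\leq\frac1K .
\end{equation}
Assume that $h$ is $1$-Lipschitz in each argument, or that $a\equiv0$. Then, for $K\geq C$, the test \eqref{eq:test} rejects with probability at most
\[
 \alpha+C\Big(K^{-1+3\eta}+\frac1{\sqrt m}\sum_{k=[m/3]}^na_k\Big),
\]
where $C$ depends only on $\eta$, $J$ and $\cA$.
\end{theorem}

\begin{theorem}\label{th:power}
Let $0<\eta<\eta_0$, and fix $\delta\in\R$ and a grid point $\tau$.
\\[1mm]
(i) Let $h(x,y)=y-x$. In the model \eqref{eq:model} with $f\in\cG$, the test \eqref{eq:test} rejects with probability
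\[
 P(W+\delta e_\tau\notin\cA)+O(K^{-1+2\eta}+e^{-cm}),
\]
where $c>0$ and the implied constant do not depend on $n$, $m$ and $\mu$.
\\[1mm]
(ii) Let $h(x,y)=\frac12\operatorname{sign}(y-x)$ be the Wilcoxon kernel, and let $X_i=\xi_i+\delta n^{-1/2}1_{\{i>n\tau\}}$. Assume that $(\xi_i)$ is stationary and absolutely regular with exponentially decaying coefficients, that its marginal distribution function $F$ has a density $F'\in L_2(\R)$, and that $\sigma_F^2=\sum_{k\in\Z}\Cov(F(\xi_0),F(\xi_k))>0$. If $n^\epsilon\leq m\leq n^{1-\epsilon}$ for some $\epsilon>0$, then the rejection probability converges to
\[
 P\Big(W+\frac{\delta\int F'(x)^2\,dx}{\sigma_F}\,e_\tau\notin\cA\Big).
\]
\end{theorem}

\begin{remark}{\rm
(i) The drift in Theorem~\ref{th:power}(ii) is the usual one for the Wilcoxon statistic with known long run variance. By Theorem~\ref{th:level}, with suitable $m$ and $\eta$, this test has size at most $\alpha+n^{-\gamma/(1+\gamma)+\epsilon}$ for large $n$, uniformly over all stationary processes with $\beta(k)\leq C_1k^{-\gamma}$. Under an exponential bound on $\beta(k)$, the size is at most $\alpha+n^{-1+\epsilon}$. Ties, heavy tails and a vanishing or infinite long run variance are all allowed under the hypothesis.
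\\[1mm]
(ii) The rate \eqref{eq:rate} is attained with a block length of order $n^{1/(1+g)}$.
\\[1mm]
(iii) The tuning constants are chosen for the proof, and we make no claim about small samples. We do not know the exact exponent of $R_n(a,b)$ when $\kappa'<\kappa$, nor the rate when the grid grows with $n$.
}\end{remark}

\section{Auxiliary Results}

The main result of this section is a bound on the characteristic function of the clipped sums. After proving it, we turn to the Gaussian calculations needed for the lower bounds.

Until the end of the proof of Proposition~\ref{prop:cf}, we work under the assumptions of Theorem~\ref{th:level} and write $\theta=\theta_m$. Constants $C$ depend only on $\eta$, $J$ and $\cA$. We write $x=\tO(y)$ if $|x|\leq C\lambda^cy$ with an exponent $c$ that depends only on $J$. Powers of $\log K$ are thus $\tO(1)$. Only finitely many exponents $c$ occur, and we choose $\eta_0<1/4$ so small that $\lambda^cK^{-\eta/2}\to0$ for all of them.

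Take $J$ independent copies of $(X_1,\ldots,X_{Nm})$. Let $Y_1,\ldots,Y_N$ be computed from them in the same way as $Y_{l,1},\ldots,Y_{l,N}$ are computed from the $l$th groups of the $J$ segments. The sequence $(Y_j)$ is stationary, and $|Y_j|\leq\lambda$. Its law is unchanged if one permutation of the $J$ coordinates is applied to all $Y_j$. Hence every bounded $\HH$-valued function of $(Y_j)$ that commutes with such permutations has mean zero. This applies to $A_k:=A_k(Y_1,\ldots,Y_k)$, also if some arguments are replaced by zero. Moreover, a matrix commuting with all permutations acts on $\HH$ as a scalar, so that
\[
 E\langle t,Y_1\rangle^2=v_0|t|^2,\qquad E\langle t,Y_1\rangle\langle t,Y_2\rangle=v_1|t|^2,\qquad t\in\HH,
\]
with $v_0,|v_1|\leq\lambda^2$. We put
\[
 v=v_0+2v_1,\qquad Q_j=\frac{|Y_j|^2+2\langle Y_j,Y_{j+1}\rangle}{d}-v,\qquad\chi_k(t)=Ee^{i\langle t,A_k\rangle}.
\]
Note that $EQ_j=0$.

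\begin{proposition}\label{prop:cf}
(i) We have $E\big(\frac1{N-1}\sum_{j<N}Q_j\big)^2=\tO(K^{-1})$.
\\[1mm]
(ii) If $v\geq1/(2\log K)$ and $|t|\leq\lambda(MN)^{-1/2}$, then $\chi_N(t)-e^{-Nv|t|^2/2}$ is $\tO(K^{-1/2})$, and its real part is $\tO(K^{-1})$. Moreover, for all $j<N$,
\begin{equation}\label{eq:Qcov}
 E\big(Q_je^{i\langle t,A_N\rangle}\big)=\tO(K^{-1}).
\end{equation}
(iii) If $v\geq1/(2\log K)$ and $\lambda(MN)^{-1/2}\leq|t|\leq K^{-\eta/2}$, then $|\chi_N(t)|\leq1/4$.
\end{proposition}

The proof rests on three lemmas. The dependence conditions enter only through the first one.

\begin{lemma}\label{lem:dec}
Let $I_1,\ldots,I_q$ be intervals of integers with at least $m$ integers between any two of them. Let $\Phi$ be a measurable function of $(X_i)_{i\in I_1},\ldots,(X_i)_{i\in I_q}$ with $|\Phi|\leq D$, which is $L_r$-Lipschitz in each $X_i$ with $i\in I_r$. If the joint law of the $q$ vectors is replaced by the product of their laws, then $E\Phi$ changes by at most
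\[
 2qD\,b_{[m/3]}+4\sum_{r=1}^qL_r\sum_{k=[m/3]}^{[m/3]+|I_r|-1}a_k .
\]
If $a\equiv0$, the Lipschitz condition and the second term can be omitted.
\end{lemma}

\begin{proof}
For $i\in I_r$, let $k(i)$ be $[m/3]$ plus the distance from $i$ to the nearer endpoint of $I_r$. Replace $X_i$ by the shifted approximation $X_i^{(k(i))}$. Within an interval, each value of $k(i)$ occurs at most twice. So this changes $E\Phi$ by at most half of the second term, both under the joint law and under the product law. The new vectors depend on stretches of $(Z_i)$ at distance at least $[m/3]$ from each other, and Lemma~\ref{lem:mix}(i) gives the first term.
\end{proof}

For a Lipschitz kernel, $Y_j$ is $Cm^{-1/2}$-Lipschitz in each observation, and the inner sum in Lemma~\ref{lem:dec} is at most $2\theta\sqrt{|I_r|}$. Applying the lemma to the $J$ copies in turn, we obtain the following version for $(Y_j)$. Let $I_r$, $r\leq3$, be subintervals of $\{1,\ldots,N\}$ with at least one index between any two of them. Let $\Phi$ be a function of the corresponding $Y_j$, bounded by $D$ and $L_r$-Lipschitz in each $Y_j$ with $j\in I_r$. Then making the pieces independent changes $E\Phi$ by at most
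\begin{equation}\label{eq:dec}
 C\theta\Big(D+\sum_rL_r\sqrt{|I_r|}\Big).
\end{equation}
By using this twice, we get the same bound for making the middle piece independent of the pair of outer pieces.

For $2\leq k\leq N$, let $A'$ and $A''$ be the two summands in \eqref{eq:tree}, evaluated at $Y_1,\ldots,Y_k$. Let $A_0'$ be $A'$ with $Y_{k'}$ replaced by zero, and let $A_0''$ be $A''$ with $Y_{k'+1}$ replaced by zero. All four vectors lie in the ball of radius $\lambda^2\sqrt k$, and $|A'-A_0'|,|A''-A_0''|\leq\lambda$.

\begin{lemma}\label{lem:cov}
Let $F,G$ be real functions with Lipschitz constants $L_F,L_G$ on the ball of radius $\lambda^2\sqrt k$. Then
\begin{equation}\label{eq:cov1}
 \big|\Cov(F(A'),G(A''))-\Cov\big(F(A')-F(A_0'),G(A'')-G(A_0'')\big)\big|\leq CL_FL_G\,\theta\lambda^4k .
\end{equation}
In particular,
\begin{equation}\label{eq:cov2}
 |\Cov(F(A'),G(A''))|\leq CL_FL_G(\lambda^2+\theta\lambda^4k)=\tO(L_FL_G).
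\end{equation}
\end{lemma}

\begin{proof}
We may assume $F(0)=G(0)=0$. The difference in \eqref{eq:cov1} equals
\[
 \Cov\big(F(A_0'),G(A'')\big)+\Cov\big(F(A')-F(A_0'),G(A_0'')\big).
\]
In each covariance, the two factors are separated by one index. Their product is bounded by $2L_FL_G\lambda^4k$ and is $2L_FL_G\lambda^2\sqrt k$-Lipschitz in each $Y_j$. So \eqref{eq:dec} gives \eqref{eq:cov1}. The bound \eqref{eq:cov2} follows, since $\theta k\leq1$.
\end{proof}

The recursion \eqref{eq:tree} defines a binary tree with $k$ leaves, $k-1$ inner nodes and depth $\lceil\log_2k\rceil$. The size of a node is the number of leaves below it. The sizes of the nodes at any given depth add up to at most $k$.

\begin{lemma}\label{lem:clip}
For $2\leq k\leq N$, we have $P\big(|A'+A''|>\frac12\lambda^2\sqrt k\big)\leq C/K$.
\end{lemma}

\begin{proof}
Clipping does not increase the norm. As $A'$ and $A''$ are centered, \eqref{eq:cov2} gives
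\[
 E|A_k|^2\leq E|A_{k'}|^2+E|A_{k''}|^2+C(\lambda^2+\theta\lambda^4k).
\]
Summing over the tree and using $\theta\lambda^2\log K\leq C$, we get $E|A_k|^2\leq C\lambda^2k$.

Fix an integer $p\geq\max\{6,\eta^{-2}\}$, and let $A^*$ be a copy of $A''$ that is independent of $(Y_j)$. By \eqref{eq:dec},
\[
 E|A_0'+A''|^p\leq E|A_0'+A^*|^p+C\theta(\lambda^2\sqrt k)^p,
\]
and hence $\|A'+A''\|_p\leq\|A'+A^*\|_p+2\lambda+C\theta^{1/p}\lambda^2\sqrt k$. Put $z=\max\{\|A_{k'}\|_p,\|A_{k''}\|_p\}$. For $x,y\geq0$ we have $(x+y)^p\leq x^p+y^p+2^p(x^{p-1}y+xy^{p-1})$. Thus independence, the second moment bound and Young's inequality yield
\[
 E|A'+A^*|^p\leq2z^p+Cz^{p-1}\lambda\sqrt k\leq3z^p+C(\lambda\sqrt k)^p .
\]
Altogether,
\[
 \|A_k\|_p\leq\|A'+A''\|_p\leq3^{1/p}z+C\sqrt k\,(\lambda+\theta^{1/p}\lambda^2).
\]
Since $k',k''\leq2k/3$ and $3^{1/p}\sqrt{2/3}<1$, induction on $k$ shows that $\|A'+A''\|_p\leq C\sqrt k(\lambda+\theta^{1/p}\lambda^2)$. By Markov's inequality, the probability in question is at most $C(\lambda^{-p}+\theta)\leq C/K$.
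\end{proof}

Lemma~\ref{lem:clip} shows that the clipped sums are locally additive with high probability. Let $I$ be a set of at most four indices, and let $A_k^I$ be $A_k$ with $Y_j$ replaced by zero for $j\in I$. Then
\begin{equation}\label{eq:add}
 P\Big(A_k-A_k^I\neq\sum_{j\in I}Y_j\Big)=\tO(K^{-1}).
\end{equation}
Indeed, there are $O(\log K)$ nodes above these leaves. Suppose that at each of them the unclipped value has norm at most half the clipping radius. Since $4\lambda\leq\lambda^2/2$, no clipping then occurs at these nodes in the computation of either $A_k$ or $A_k^I$.

\begin{proof}[Proof of Proposition~\ref{prop:cf}]
By \eqref{eq:dec}, we have $EQ_jQ_{j'}=\tO(\theta)$ for $|j-j'|\geq3$. The other terms are $\tO(1)$, and (i) follows.

Now let $v\geq1/(2\log K)$ and $|t|\leq K^{-\eta/2}$. We first derive a recursion for $\chi_k=\chi_k(t)$. On the ball of radius $\lambda^2\sqrt k$, the functions
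\[
 \sin\langle t,x\rangle,\qquad\cos\langle t,x\rangle,\qquad\sin\langle t,x\rangle-\langle t,x\rangle
\]
have Lipschitz constants $|t|$, $\tO(\sqrt k|t|^2)$ and $\tO(k|t|^3)$. By \eqref{eq:cov2}, the real part of $Ee^{i\langle t,A'+A''\rangle}-\chi_{k'}\chi_{k''}$ is therefore
\[
 -\Cov(\langle t,A'\rangle,\langle t,A''\rangle)+\tO(k|t|^4),
\]
and its imaginary part is $\tO(\sqrt k|t|^3)$. By \eqref{eq:cov1} and \eqref{eq:add}, this covariance equals $v_1|t|^2+\tO(k|t|^2/K)$.

The vectors $A'+A''$ and $A_k$ are both centered, and they differ with probability at most $C/K$. From $|e^{ix}-1-ix|\leq x^2/2$ we see that their characteristic functions differ by $\tO(k|t|^2/K)$. With the abbreviations
\[
 \omega_3=|t|^3+|t|^2/K,\qquad\omega_4=|t|^4+|t|^2/K,
\]
we have shown that
\begin{equation}\label{eq:rec}
 \chi_k=\chi_{k'}\chi_{k''}-v_1|t|^2+\rho_k,\qquad\rho_k=\tO(k\omega_3),\quad\Re\rho_k=\tO(k\omega_4).
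\end{equation}

We compare $\chi_k$ with the real numbers $\Gamma_k=e^{-kv|t|^2/2}+v_1|t|^2$. They satisfy
\[
 \Gamma_k=\Gamma_{k'}\Gamma_{k''}-v_1|t|^2+\tO(k|t|^4),\qquad|\Gamma_k|\leq q:=1+\lambda^2|t|^2 .
\]
Put $\varepsilon_k=\chi_k-\Gamma_k$. Taylor's formula gives $\varepsilon_1=\tO(\omega_3)$ and $\Re\varepsilon_1=\tO(\omega_4)$. We have $\chi_{k'}\chi_{k''}-\Gamma_{k'}\Gamma_{k''}=\varepsilon_{k'}\chi_{k''}+\Gamma_{k'}\varepsilon_{k''}$ and $\Im\chi_{k''}=\Im\varepsilon_{k''}$. Thus \eqref{eq:rec} implies
\begin{align*}
 |\varepsilon_k|&\leq q\,(|\varepsilon_{k'}|+|\varepsilon_{k''}|)+\tO(k\omega_3),\\
 |\Re\varepsilon_k|&\leq q\,(|\Re\varepsilon_{k'}|+|\Re\varepsilon_{k''}|)+|\varepsilon_{k'}\varepsilon_{k''}|+\tO(k\omega_4).
\end{align*}
Since $q^{\lceil\log_2N\rceil}\leq C$, summation over the tree gives
\begin{equation}\label{eq:eps}
 \varepsilon_k=\tO(k\omega_3),\qquad\Re\varepsilon_k=\tO(k\omega_4+k^2\omega_3^2),\qquad k\leq N.
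\end{equation}
For $k=N$ and $|t|=\tO(K^{-1/2})$, this proves the first assertion of (ii).

To prove \eqref{eq:Qcov}, let $I=[j-1,j+2]$ and $I'=[j-2,j+3]$, both intersected with $\{1,\ldots,N\}$, and put $Y_I=\sum_{j'\in I}Y_{j'}$. By \eqref{eq:add}, outside an event of probability $\tO(K^{-1})$,
\[
 e^{i\langle t,A_N\rangle}=e^{i\langle t,A_N^I\rangle}+i\langle t,Y_I\rangle e^{i\langle t,A_N^{I'}\rangle}+\tO(|t|^2).
\]
Multiply by $Q_j$ and take expectations. The variable $Q_j$ is separated by one index on each side from the arguments of $A_N^I$, and so is $Q_jY_I$ from those of $A_N^{I'}$. By \eqref{eq:dec}, both expectations factorize up to an error $\tO(\theta(1+|t|\sqrt N))=\tO(K^{-1})$. Now $EQ_j=0$, and $E(Q_jY_I)=0$ by permutation symmetry. This proves \eqref{eq:Qcov}.

For (iii), put $k_0=\lceil4/(v|t|^2)\rceil$. Then $k_0=\tO(|t|^{-2})$, and $k_0\leq N$ because $\lambda^2/(M\log K)\to\infty$. If $k_0\leq k\leq\min\{2k_0,N\}$, then \eqref{eq:eps} gives
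\[
 |\chi_k|\leq e^{-2}+\tO(|t|+K^{-1})\leq1/4 .
\]
If $2k_0<k\leq N$, then $k',k''\geq k_0$. By \eqref{eq:cov2} with $L_F=L_G=|t|$ and by Lemma~\ref{lem:clip}, we have $|\chi_k|\leq|\chi_{k'}\chi_{k''}|+\tO(|t|^2+K^{-1})$. So $|\chi_k|\leq1/4$ follows by induction.
\end{proof}

We now turn to the Gaussian model. Let $\iota:\HH\to\R^n$ be the isometry that maps $x$ to the vector with value $\sqrt{J/n}\,x_r$ on segment $r$. Put $X=(X_1,\ldots,X_n)$ and $\bar S=\iota^*X$. For $\mu=0$, the mean of $X$ in \eqref{eq:model} is $\delta\sigma\,\iota e_\tau$. Let $T_n(\psi)$ be the Toeplitz matrix with entries $\hat\psi(i-j)$. Counting the pairs of indices at distance $k$ that straddle the boundary of a segment, we obtain
\begin{equation}\label{eq:toep}
 \|\iota^*T_n(\psi)\iota-\psi(0)\,\mathrm{Id}\|\leq\frac{C}{n}\sum_k|k\,\hat\psi(k)|,
\end{equation}
where $C$ depends only on $J$.

\begin{lemma}\label{lem:oracle}
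Let $f\in\cG$. If $E_f\phi_n\leq\alpha$, then $\pi_n(\phi_n,f)\leq\pi^*+O(1/n)$. If $\limsup E_f\phi_n\leq\alpha$ and $\liminf\pi_n(\phi_n,f)\geq\pi^*$, then
\[
 E_f\big|\phi_n-1_{\{\bar S/\sigma\notin\cA^*\}}\big|\to0 .
\]
\end{lemma}

\begin{proof}
It suffices to consider $\mu=0$. Then $\Delta_n=\sigma\,\iota^*T_n(f)^{-1}X$ is sufficient and has law $N(\delta G_ne_\tau,G_n)$, where $G_n=\sigma^2\iota^*T_n(f)^{-1}\iota$. The inverse of a compression of a positive invertible operator is at most the compression of its inverse. Using this twice, we get
\[
 (\iota^*T_n(f)\iota)^{-1}\leq\iota^*T_n(f)^{-1}\iota\leq\iota^*T_n(1/f)\iota .
\]
Both $f$ and $1/f$ are real analytic, so $G_n=\mathrm{Id}+O(1/n)$ by \eqref{eq:toep}. Hence the law of $\Delta_n$ is within $O(1/n)$ of that of $W+\delta e_\tau$ in total variation. For any test based on $W+\delta e_\tau$, the average power minus $c^*$ times the size is at most $\pi^*-c^*\alpha$. This gives the first assertion.

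The cross covariance of $\Delta_n$ and $\bar S/\sigma$ is the identity, so $E_f|\Delta_n-\bar S/\sigma|^2\to0$. Therefore the average likelihood ratio differs from $L_n=L(\bar S/\sigma)$ by a quantity that tends to zero in probability. It is bounded in $L_2$, and so tends to zero in $L_1$. With $\phi_n^*=1_{\{L_n>c^*\}}$, the assumptions now give
\[
 E_f\big(|\phi_n^*-\phi_n|\,|L_n-c^*|\big)=E_f\big((\phi_n^*-\phi_n)(L_n-c^*)\big)\to0 .
\]
Since $P(L(W)=c^*)=0$, the second assertion follows.
\end{proof}

\begin{proposition}\label{prop:lower}
There are constants $c>0$ and $K_0\in\N$, depending only on $\alpha$, $J$ and $w$, with the following property. If $1\leq m\leq n/K_0$ and
\[
 0<\rho\leq c,\qquad\rho\leq c\max\{b_m,\sqrt m\,a_m\},\qquad\rho\log^2(1/\rho)\leq c\,m/n,
\]
then $R_n(a,b)\geq c\rho$.
\end{proposition}

\begin{proof}
Let $(\zeta_i)$ be i.i.d.\ standard normal, and consider the process
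\[
 X_i=\zeta_i+\frac\rho m\sum_{j=1}^m\zeta_{i-j}.
\]
Its spectral density is $1+\psi$, where $0\leq\hat\psi(k)\leq2\rho/m$ for $|k|\leq m$ and $\hat\psi(k)=0$ otherwise. Hence $\|\psi\|_\infty\leq6\rho$. Also $\psi(0)=2\rho+\rho^2$.

This process belongs to $\cF(a,b)$. If $\rho\leq\sqrt m\,a_m$, take $Z_i=\zeta_i$. The approximation error is then at most $\rho/\sqrt m$ for $k<m$, and zero for $k\geq m$. Otherwise $\rho\leq cb_m$, and we take $Z_i=X_i$. Then $\beta(k)=0$ for $k>m$. The cross covariance matrix of past and future has squared Frobenius norm $\sum_{k\geq1}k\hat\psi(k)^2\leq4\rho^2$. Lemma~\ref{lem:gauss}(i) and Pinsker's inequality, applied to arbitrarily long finite stretches, give $\beta(1)\leq C\rho\leq b_m$.

Let $E_1$ refer to white noise, and let $\ell$ be the likelihood ratio of $(X_1,\ldots,X_n)$ with respect to white noise. Write $L=L(\bar S)$ and $\phi^*=1_{\{L>c^*\}}$. Let $\phi$ have level $\alpha$ on $\cF(a,b)$. Its loss $\pi^*-\pi_n(\phi,1)$ is at least
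\begin{equation}\label{eq:R}
 R:=E_1\big((\phi^*-\phi)L\big)=E_1\big(|\phi^*-\phi|\,|L-c^*|\big)+c^*E_1(\phi^*-\phi),
\end{equation}
and both terms on the right are nonnegative.

By \eqref{eq:toep}, if $K_0$ is large, the covariance of $\bar S$ under the moving average is at least $(1+\rho)\,\mathrm{Id}$. By Lemma~\ref{lem:gauss}(ii), the test $\phi^*$ then rejects with probability at least $P(\sqrt{1+\rho}\,W\notin\cA^*)\geq\alpha+c_1\rho$, where $c_1>0$. Hence
\begin{equation}\label{eq:excess}
 c_1\rho\leq E_1\big((\phi^*-\phi)\ell\big)\leq R/c^*+E_1\big(|\phi^*-\phi|\,|\ell-1|\big).
\end{equation}

The eigenvalues $d_i$ of $T_n(\psi)$ satisfy $\sum d_i^2\leq z^2:=12\rho^2n/m$, and $z$ is small if $c$ is small. Under white noise, with i.i.d.\ standard normal $W_i$,
\[
 \log\ell=\sum_{i=1}^n\frac{d_i}{2(1+d_i)}(W_i^2-1)+O(z^2),
\]
where the last term is not random. Thus $E_1\exp(|\log\ell|/(4z))\leq C$. It follows that, for $x=C'z\log(1/z)$ with a large constant $C'$,
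\[
 E_1\big(|\ell-1|\,1_{\{|\ell-1|>x\}}\big)\leq z^2 .
\]
The gradient of $L$ does not vanish on the compact set $\{L=c^*\}$, so $P(|L(W)-c^*|\leq x)\leq Cx$. Moreover,
\[
 x\,|\phi^*-\phi|\leq|\phi^*-\phi|\,|L-c^*|+x\,1_{\{|L-c^*|\leq x\}} .
\]
Inserting these bounds into \eqref{eq:excess}, and using \eqref{eq:R} and $z\geq\rho$, we obtain
\[
 c_1\rho\leq(1+1/c^*)R+C\,\frac{n}{m}\,\rho^2\log^2(1/\rho).
\]
For small $c$, the last term is at most $c_1\rho/2$, and the assertion follows.
\end{proof}

\section{Proof of Main Results}

We first prove the two theorems about the test \eqref{eq:test}, and then the results of Section~2.

\begin{proof}[Proof of Theorem~\ref{th:level}]
Given the data, the rejection probability is a function of $(S,V)$ with values in $[0,1]$. Because of the added Gaussian noise, it is $s^{-1}$-Lipschitz. For a Lipschitz kernel, $S$ and $V$ are $Cn^{-1/2}$-Lipschitz in each observation. Any two of the $JM$ groups are separated by at least $m$ observations. By Lemma~\ref{lem:dec}, making the groups independent changes the rejection probability by at most
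\[
 CM\theta+\frac{CM}{s\sqrt n}\sum_{k=[m/3]}^na_k\leq CK^{-1+\eta}+\frac{C}{\sqrt m}\sum_{k=[m/3]}^na_k .
\]
We may therefore assume that $(Y_{l,j})_{j\leq N}$, $1\leq l\leq M$, are independent copies of the sequence $(Y_j)$ of Section~4. By Proposition~\ref{prop:cf}(i), we have $E(\tilde V-v)^2=\tO(s^2)$. By the choice of $\eta_0$, any quantity of order $\tO(s^2)$ is $O(K^{-1+3\eta})$.

If $v<1/(2\log K)$, then by Chebyshev's inequality the first condition in \eqref{eq:test} holds with probability $\tO(s^2)$, and we are done. So let $1/(2\log K)\leq v\leq3\lambda^2$. Fix a smooth function $\zeta:\R\to[0,1]$ with support in $[1/2,2]$ and $\zeta(1)=1$. For $T\in\HH$ and $y>0$, put
\[
 H(T,y)=\zeta(y/v)\,y^{d/2}\int_{\cA}\cos\big(\sqrt y\,\langle T,x\rangle\big)\,dx,
\]
and put $H(T,y)=0$ for $y\leq0$. As $\cA$ is symmetric, $H(\cdot,y)$ is the Fourier transform of $\zeta(y/v)1_{\sqrt y\cA}$. The acceptance probability is at least
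\begin{equation}\label{eq:fourier}
 E\Big(\zeta(\tilde V/v)\,1_{\{\tilde S\in\tilde V^{1/2}\cA\}}\Big)
 =\frac1{(2\pi)^d}\int_\HH\Re E\big(H(T,\tilde V)e^{i\langle T,S\rangle}\big)\,e^{-s^2|T|^2/2}\,dT .
\end{equation}

We first show that the range $|T|>\lambda$ is negligible. Let $\hat H(T,u)$ be the Fourier transform of $H$ in its second variable. It is $\tO(1)$, uniformly in $T$ and $u$, and
\[
 E\big(H(T,\tilde V)e^{i\langle T,S\rangle}\big)=\frac1{2\pi}\int_\R\hat H(T,u)\,Ee^{i\langle T,S\rangle+iuV}\,e^{-s^2u^2/2}\,du .
\]
Because of the Gaussian factors, the region where $|T|$ or $|u|$ exceeds $s^{-1}\log K$ contributes less than any power of $1/K$. In the remaining region, $t=T/\sqrt{MN}$ lies in the range of Proposition~\ref{prop:cf}(iii). Using also part (i) of that proposition and the independence of the groups, we get
\[
 \big|Ee^{i\langle T,S\rangle+iuV}\big|\leq\Big(|\chi_N(t)|+|u|\,\tO(K^{-1/2})\Big)^M\leq2^{-M}.
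\]
The volume of this region is bounded by a power of $K$, and $M\geq\log^2K$. So its contribution is negligible as well.

Now let $|T|\leq\lambda$. Then $H$, $\partial_yH$ and $\partial_y^2H$ are $\tO(1)$, uniformly in $y$. By Taylor's formula,
\[
 E\big(H(T,\tilde V)e^{i\langle T,S\rangle}\big)
 =H(T,v)\,\chi_N(t)^M+\partial_yH(T,v)\,E\big((V-v)e^{i\langle T,S\rangle}\big)+\tO(s^2).
\]
The second term is $\tO(K^{-1})$, by \eqref{eq:Qcov} and the independence of the groups. For the first term we use
\[
 |z^M-z_0^M-Mz_0^{M-1}(z-z_0)|\leq M^2|z-z_0|^2,\qquad|z|,|z_0|\leq1,
\]
with $z=\chi_N(t)$ and $z_0=e^{-Nv|t|^2/2}$. Proposition~\ref{prop:cf}(ii) then gives $\Re(\chi_N(t)^M)=e^{-v|T|^2/2}+\tO(K^{-1})$. The imaginary part, which carries the skewness, does not enter \eqref{eq:fourier}, because $H$ is real.

Finally, $e^{-s^2|T|^2/2}=1+\tO(s^2)$ on the ball $|T|\leq\lambda$. This ball has volume $\tO(1)$, and the integral of $e^{-v|T|^2/2}$ over its complement is negligible. Hence \eqref{eq:fourier} equals
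\[
 \frac1{(2\pi)^d}\int_\HH H(T,v)\,e^{-v|T|^2/2}\,dT+\tO(s^2)=P(W\in\cA)+\tO(s^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Let $S^0$ and $V^0$ be the statistics $S$ and $V$ computed without any clipping.

(i) The vector $U$ formed by all $U_{l,j}$ is Gaussian and does not depend on $\mu$. Its mean has norm $O(1)$, and its covariance has operator norm $O(1)$, since $f$ is bounded. By the Gaussian tail bound, the probability that any clipping occurs is $O(Ke^{-c\lambda^2})$. So we may work with $S^0$ and $V^0$.

Put $\varepsilon=s^2+e^{-cm}$. The exponential decay of the covariances gives
\[
 ES^0=\delta\sigma e_\tau+O(M/K),\qquad\Cov(S^0)=\sigma^2\,\mathrm{Id}+O(M/n),\qquad EV^0=\sigma^2+O(\varepsilon).
\]
For the last relation, note that the estimator gives full weight to all lags up to $m$, and that $|EU_{l,j}|^2=O(1/K)$.

We can write $V^0=\langle U,BU\rangle/K$ with a symmetric matrix $B$ of bounded operator norm and of dimension $O(K)$. Decompose $U=U^\perp+E(U\mid S^0)$. Then $U^\perp$ is centered, Gaussian and independent of $S^0$, and $|E(U\mid S^0)|\leq C(1+|S^0|)$. Hence $V^\perp=\langle U^\perp,BU^\perp\rangle/K$ has variance $O(1/K)$, and every moment of $K(V^0-V^\perp)$ is bounded.

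Thus $V'=V^\perp+sW'$ is independent of $S^0+sW$, and both $E(V'-\sigma^2)$ and $E(V'-\sigma^2)^2$ are $O(\varepsilon)$. Outside an event of probability $O(\varepsilon)$, we have
\[
 |V'-\sigma^2|\leq\sigma^2/4,\qquad|\tilde V-V'|\leq\lambda/K,\qquad\tilde V\geq1/\log K .
\]
The function $p(y)=P(S^0+sW\notin\sqrt y\,\cA)$ has bounded first and second derivatives on $[\sigma^2/2,2\sigma^2]$. The sets $\sqrt y\,\cA$ increase with $y$. So, up to $O(\varepsilon)$, the rejection probability lies between the two numbers
\[
 E\big(p(V'\pm\lambda/K)\,1_{\{|V'-\sigma^2|\leq\sigma^2/4\}}\big).
\]
By Taylor's formula, both equal $p(\sigma^2)+O(\varepsilon)=P(W+\delta e_\tau\notin\cA)+O(\varepsilon)$.

(ii) Here $m$, $K$ and $\lambda$ are at least positive powers of $n$. By Lemma~\ref{lem:mix}(i), stretches at distance at least $m$ may be treated as independent, with an error smaller than any power of $1/n$. In particular, we may take the $J$ segments to be independent.

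Consider two blocks from different segments, whose levels differ by $u=O(n^{-1/2})$. Let $F_m$ and $G_m$ be the empirical distribution functions of the noise in these blocks. Their normalized U-statistic is almost surely
\begin{equation}\label{eq:wil}
 \sqrt m\Big(\int F_m(y+u)\,dG_m(y)-\frac12\Big).
\end{equation}
As $F'\in L_2$, its mean is $\sqrt m\,u\,(\int F'^2+o(1))$. It deviates from this mean by at most $\sqrt m(\|F_m-F\|_\infty+\|G_m-F\|_\infty)$. We apply Lemma~\ref{lem:mix}(ii), with moments of high order, at $m$ equally spaced quantiles of $F$. This shows that $|U_{l,j}|\leq\lambda$ for all $l,j$, outside an event whose probability is smaller than any power of $1/n$. In particular, $EY_{l,j}=O(K^{-1/2})$. Hoeffding's inequality, applied separately to even and odd $j$, then shows that clipping occurs at some node of the tree with probability $O(Ke^{-c\lambda^2})+o(1)$. So we may again work with $S^0$ and $V^0$.

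Apply the Hoeffding decomposition to \eqref{eq:wil}. The degenerate part has a bounded kernel. Conditioning on either block, we see that its second moment is at most
\[
 Cm^{-3}\sum_{i,i',j,j'\leq m}\beta\big(\max\{|i-i'|,|j-j'|\}\big)=O(1/m),
\]
where $\beta(0)=1$. In the linear parts we may replace $F(\cdot\pm u)$ by $F$, with a centered error of variance $o(1)$, since $F$ is uniformly continuous. Hence $U_{l,j}$ is the sum of three terms: the constant $\sqrt{Jm/n}\,(\delta e_\tau\int F'^2+o(1))$, the projection onto $\HH$ of the vector $(m^{-1/2}\sum_{i\in I_{l,j,r}}F(\xi_i))_r$, and a centered remainder whose second moment tends to zero uniformly.

Remainders that are not adjacent have negligible covariances, so the remainders contribute $o_P(1)$ to $S^0$. The unused observations form a vanishing fraction of the sample. By Lemma~\ref{lem:mix}(ii), $S^0$ therefore converges in distribution to $\sigma_FW+\delta e_\tau\int F'^2$. The same decomposition gives $EV^0\to\sigma_F^2$. As $\Var V^0=O(\lambda^4/K)$, the assertion follows from Slutsky's lemma.
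\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
For the upper bounds, take the test \eqref{eq:test} with $h(x,y)=y-x$ and $\cA=\cA^*$. Suppose that $\theta_m\leq m/n$, which implies \eqref{eq:theta}. Let $\alpha+\varepsilon_n$ be the bound of Theorem~\ref{th:level}, and multiply the test by $\alpha/(\alpha+\varepsilon_n)$. For the finitely many $n$ for which $K$ is too small, use the constant test $\alpha$. The resulting test $\phi_n$ has level $\alpha$ on $\cF(a,b)$. By Theorem~\ref{th:power}(i), for every $f\in\cG$,
\begin{equation}\label{eq:upper}
 \pi^*-\pi_n(\phi_n,f)=O\Big(K^{-1+3\eta}+e^{-cm}+\frac1{\sqrt m}\sum_{k=[m/3]}^na_k\Big).
\end{equation}

If $b_k\to0$ and $\sqrt k\,a_k\to0$, then $\theta_m$ decreases to zero. Take
\[
 m=\big\lceil\max\{\sqrt n,\ n\,\theta_{\lceil\sqrt n\rceil}\}\big\rceil .
\]
Then $\theta_m\leq m/n\to0$. The last term in \eqref{eq:upper} is at most $2\theta_m\sqrt{n/m}\leq2\sqrt{m/n}$, so \eqref{eq:upper} tends to zero.

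In the situation of (ii), we have $\theta_m=O(m^{-g})$. Take $m=\lceil Cn^{1-\kappa'}\rceil$. Since $1-\kappa'\geq1/(1+g)$, we get $\theta_m\leq m/n$ if $C$ is large, and $K$ is of order $n^{\kappa'}$. If $\nu\geq1$, the last term in \eqref{eq:upper} is $O(m^{-g}\log n)=O(n^{-\kappa'}\log n)$. If $\nu<1$, it is $O(n^{1/2-\nu+\kappa'/2})=O(n^{-\kappa'})$. As $\eta$ may be taken arbitrarily small, this proves the upper bound in (ii). Together with Lemma~\ref{lem:oracle}, we have also proved (iii). For $\nu\geq1$,
\[
 \kappa\leq\frac{\nu-1/2}{\nu+1/2}\leq\frac{2\nu-1}{3},
\]
so that $\kappa'=\kappa$.

Both lower bounds follow from Proposition~\ref{prop:lower}. If the condition in (i) fails, then $\max\{b_m,\sqrt m\,a_m\}$ is bounded away from zero for infinitely many $m$. For these $m$, take $n=JK_0m$ and a small constant $\rho$. This gives $\limsup R_n(a,b)>0$. In (ii), take $m=[n^{1/(1+g)}]$ and $\rho=c'n^{-\kappa}/\log^2n$ with a small $c'>0$.
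\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:norate}]
The idea is to multiply the long run variance by a large factor, spreading the perturbation over many scales so that absolute regularity survives.

Fix $f\in\cG$, $H\geq1$ and $D\geq2$. With all sums taken over $n/D^2<k\leq n/D$, put
\[
 h_n=\sum_k\frac1k,\qquad u_n(\omega)=\frac H{h_n}\sum_k\frac{\cos k\omega}{k},\qquad f^{(n)}=fe^{u_n}.
\]
For large $n$, we have $f^{(n)}\in\cG$. As $n\to\infty$, we have $h_n\to\log D$ and
\begin{equation}\label{eq:un}
 \|u_n\|_\infty\leq H,\qquad\|u_n\|_2^2=O(1/n),\qquad\sum_{k\in\Z}|k|\,\hat u_n(k)^2\to\frac{H^2}{2\log D}.
\end{equation}
The eigenvalues of $T_n(f)$ and $T_n(f^{(n)})$ stay in a compact subset of $(0,\infty)$, and the difference of these matrices has bounded Frobenius norm. By Lemma~\ref{lem:gauss}(i), the Kullback--Leibler divergences between the laws of the $n$ observations are bounded. Hence the laws under $f^{(n)}$ are contiguous to those under $f$. With $\sigma^2=f(0)$, Lemma~\ref{lem:oracle} gives
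\[
 E_{f^{(n)}}\big|\phi_n-1_{\{\bar S/\sigma\notin\cA^*\}}\big|\to0 .
\]

Fix a unit vector $e\in\HH$. The variance of $\langle e,\bar S\rangle$ is the integral of the spectral density against the probability density $(2\pi)^{-1}|\sum_j(\iota e)_je^{ij\omega}|^2$ on $[-\pi,\pi]$. This density is at most $C/(n\omega^2)$. So it gives mass at least $1/2$ to the set $|\omega|\leq C_0/n$, where $C_0$ depends only on $J$. If $D\geq C_0$, then $u_n\geq H/2$ on this set. The variance under $f^{(n)}$ is therefore at least $\frac13e^{H/2}\sigma^2$ for large $n$. Since $\cA^*$ is bounded, we conclude that
\begin{equation}\label{eq:fool}
 E_{f^{(n)}}\phi_n\geq1-C_3e^{-H/4}\qquad\text{for all large }n,
\end{equation}
where $C_3$ depends only on $\cA^*$.

We now iterate this step, starting from $f_0=1$ and $n_0=J$. Given $f_{j-1}$ and $n_{j-1}$, take $f=f_{j-1}$ and $H=j$, and choose $D\geq C_0$ with $j^2/\log D\leq4^{-j}$. By \eqref{eq:un} and \eqref{eq:fool}, there is $n_j>n_{j-1}$ such that $f_j=f^{(n_j)}$ has the following properties:
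\begin{enumerate}
\item[(a)] $E_{f_j}\phi_{n_j}\geq1-C_3e^{-j/4}$;
\item[(b)] the function $u=\log(f_j/f_{j-1})$ satisfies $\hat u(0)=0$ and $\sum_k|k|\,\hat u(k)^2\leq4^{-j}$;
\item[(c)] $\|f_j-f_{j-1}\|_1\leq2^{-j}$, and the laws of $n_{j-1}$ consecutive observations under $f_j$ and $f_{j-1}$ differ by at most $2^{-j}$ in total variation.
\end{enumerate}
By (c), $f_j$ converges in $L_1$ to a spectral density $f_\infty$, and $|E_{f_\infty}\phi_{n_j}-E_{f_j}\phi_{n_j}|\leq2^{-j}$. Hence $E_{f_\infty}\phi_{n_j}\to1$ by (a). By (b), $\log f_j$ converges in $L_2$ to a function $u_\infty$ with $\sum_k|k|\,\hat u_\infty(k)^2<\infty$. Passing to an almost everywhere convergent subsequence, we see that $f_\infty=e^{u_\infty}$. By Theorem~\ref{th:IS}, the Gaussian process with this spectral density is absolutely regular.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wave}]
Let $q:\Z\to\{-\frac12,\frac12\}$ have period $2n$, and let it be positive on $\{1,\ldots,n\}$ and negative on $\{n+1,\ldots,2n\}$. Let $Z_j=(\xi_j,\zeta_j,\vartheta_j)$ be i.i.d.\ with independent components, where $\zeta_j$ is uniform on $[0,1]$ and $\vartheta_j$ is uniform on $\{1,\ldots,2n\}$. Let $j(i)$ maximize $\zeta_j$ over $|j-i|\leq Dn$, and put
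\[
 X_i'=\xi_i+\Delta\,q\big(i-j(i)+\vartheta_{j(i)}\big).
\]
This process is a stationary function of $Z_{i-Dn},\ldots,Z_{i+Dn}$, and $|X_i'-\xi_i|\leq a_{Dn}$. So it belongs to $\cF(a,b)$. With probability at least $(2D-1)/(2D+1)\geq1-1/D$, the index $j(i)$ is the same for all $1\leq i\leq n$. Given this event, the phase of $q$ is uniform, and $(X_1',\ldots,X_n')$ has exactly the law of the alternative in the proposition. The two laws thus differ by at most $1/D$ in total variation.
\end{proof}

\section{Appendix: Some Auxiliary Results from the Literature}

We list here the known results used in the proofs. Part (i) of the first lemma goes back to Volkonskii and Rozanov (1959). For part (ii), see Ibragimov and Linnik (1971, Chapter~18) and Yokoyama (1980).

\begin{lemma}\label{lem:mix}
(i) Let $q$ random elements be functions of $(Z_i)$ on $q$ intervals at mutual distances at least $k$. Then their joint law is within $(q-1)\beta(k)$ of the product of their laws in total variation.
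\\[1mm]
(ii) Let $(\xi_i)$ be stationary with exponentially decaying $\beta(k)$, and let $|\psi|\leq1$ and $E\psi(\xi_0)=0$. Then $m^{-1/2}\sum_{i=1}^m\psi(\xi_i)$ is asymptotically normal with variance $\sum_{k\in\Z}E\psi(\xi_0)\psi(\xi_k)$. Each of its moments is bounded uniformly in $m$ and $\psi$.
\end{lemma}

The first part of the next lemma follows from the explicit formula for the divergence of normal laws. The second part is due to Anderson (1955).

\begin{lemma}\label{lem:gauss}
(i) If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/C_0,C_0]$, then the Kullback--Leibler divergence between $N(0,\Sigma)$ and $N(0,\Sigma')$ is at most $C\sum_{i,j}(\Sigma_{ij}-\Sigma_{ij}')^2$, where $C$ depends only on $C_0$.
\\[1mm]
(ii) If $\Sigma\leq\Sigma'$, then every symmetric convex set has at least as much mass under $N(0,\Sigma)$ as under $N(0,\Sigma')$.
\end{lemma}

The last result is due to Ibragimov and Solev; see Ibragimov and Rozanov (1978, Chapter~IV).

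\begin{theorem}\label{th:IS}
A stationary Gaussian sequence with spectral density $e^u$ is absolutely regular if $\sum_k|k|\,|\hat u(k)|^2<\infty$.
\end{theorem}

\end{document}
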